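\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tS}{\widetilde{S}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\im}{im}

\title{Higher Moments in Multi-reference Alignment with Semi-algebraic and ReLU Neural Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bendory, Dym, Edidin and Suresh showed that the power spectrum, which is the second moment under circular shifts, determines every signal in a generic semi-algebraic subset of $\R^N$ of dimension at most $N/4$. With no prior, some signals require moments of order $N$. We determine what happens between these extremes. For all $3\le d<N$, we compute the exact dimension of the set of pairs of signals which share their first $d$ moments but are not shifts of one another. This yields thresholds for recovering every signal, up to a shift and a sign, under generic linear, sparse and ReLU network priors, and the thresholds are exact for all odd $N$. For example, if $N$ is prime and $d\geq 3$, then $d$ moments determine every signal in a generic $M$-dimensional subspace if and only if $M\le(1-1/d)N$. Thus three moments suffice up to $M=2N/3$, and beyond that point the worst-case sample complexity of multi-reference alignment at noise level $\sigma$ is $\sigma^{2\lceil N/(N-M)\rceil}$. For composite $N$, the thresholds depend on the divisors of $N$.
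\end{abstract}

\section{Introduction}

We study the recovery of a signal $x\in\R^N$ from its \emph{moments} under the group $\Z_N$ of circular shifts,
\begin{equation}\label{eq:moments}
m^j(x)=\frac1N\sum_{g\in\Z_N}(g\cdot x)^{\otimes j},\qquad j=1,\ldots,d.
\end{equation}
The second moment is equivalent to the power spectrum, so $d=2$ is the phase retrieval problem. The third moment is equivalent to the bispectrum. The order $d$ matters because of multi-reference alignment (MRA), where one observes randomly shifted copies of $x$ in noise of variance $\sigma^2$. If $d$ moments are needed to identify the signal, then the number of observations has to grow like $\sigma^{2d}$~\cite{APS,BBK,BNR,PWB}.

Three moments determine every signal whose Fourier transform has no zeros, up to a shift~\cite{BBK,PWB}. Guarantees for \emph{all} signals are much more expensive: they require $d=N$~\cite{Dom,BGHR}. A prior can remove this cost. Bendory, Dym, Edidin and Suresh~\cite{BDES} proved that if $\M\subset\R^N$ is semi-algebraic of dimension $M\le N/4$ and $A$ is a generic matrix, then two moments determine every signal in $A\cdot\M$ up to a sign. This covers linear models, sparse models, and generative networks
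\begin{equation}\label{eq:relu}
x=A_\ell\circ\eta_{\ell-1}\circ A_{\ell-1}\circ\cdots\circ\eta_1\circ A_1(z)
\end{equation}
with semi-algebraic activations $\eta_i$ and a generic last layer $A_\ell$. The result was later extended to second moments of arbitrary representations of compact groups~\cite{BDES2}, and supplemented with stability guarantees~\cite{ABDE}.

In this paper we ask what a prior is worth when it is too large for the power spectrum. \emph{How many moments are needed to determine every signal in a generic prior of dimension $M$, for $N/4<M<N$?} The transversality theorem of~\cite{BDES2} does not answer this question. It applies to measurements whose fibers are the orbits of one compact group, whereas for $d\ge3$ the ambiguities left by the moments vary with the Fourier support of the signal. We find that the answer is a step function of $M$, whose steps are governed by additive combinatorics in $\Z_N$ (Theorems~\ref{thm.main} and~\ref{thm.converse}). In particular, the number of moments stays bounded as long as $M/N$ stays away from $1$.

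\subsection{Mathematical preliminaries and notation}

We refer to~\cite{BCR} for semi-algebraic sets and their dimension. A property of the points of a semi-algebraic set is \emph{generic} if it fails only inside a semi-algebraic subset of smaller dimension. A \emph{cone} is a semi-algebraic set that is closed under multiplication by positive scalars. Any semi-algebraic set of dimension $M$ lies in a cone of dimension at most $M+1$.

We write $x\equiv_d y$ if $m^j(x)=m^j(y)$ for all $j\le d$. We say that the first $d$ moments \emph{separate} a set of signals if any $x,y$ in the set with $x\equiv_d y$ satisfy $y=\pm g\cdot x$ for some $g\in\Z_N$. The global sign is allowed here as it is in~\cite{BDES}.

Throughout, $3\le d<N$. Our results are expressed through the integer
\begin{equation}\label{eq:mu}
\mu_d(N)=\max_{q\mid N,\ q>d}\ \frac Nq\, s_d(q),
\qquad
s_d(q)=\begin{cases}2\lceil q/d\rceil-1,& q\ne 2d,\\ 4,& q=2d.\end{cases}
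\end{equation}
There is one \emph{exceptional case}: if $d=3$ and $N\equiv2\pmod 4$, we set $\mu_3(N)=(3N-2)/4$ instead. Since $s_d(q)/q\le 3/(d+1)$, with equality at $q=d+1$, we always have
\[
\frac{2N}{d}-1\le\mu_d(N)\le\frac{3N}{d+1},
\]
and $\mu_3(N)=\lfloor 3N/4\rfloor$ for all even $N$.

\subsection{Main results}

The first result is a recovery guarantee for generic linear translates and generic rotations of an arbitrary prior.

\begin{theorem}\label{thm.main}
Let $\M\subset\R^N$ be a cone of dimension $M$, and suppose that
\[
2(N-M)>\mu_d(N).
\]
Then the first $d$ moments separate $A\cdot\M$ for a generic $A\in\GL(N)$, and also for a generic $A\in\SO(N)$. The same conclusion holds for any semi-algebraic set of dimension $M$ with $2(N-M-1)>\mu_d(N)$.
\end{theorem}

The second result shows that the bound is sharp already for linear priors.

\begin{theorem}\label{thm.converse}
Outside the exceptional case, if $2(N-M)<\mu_d(N)$, then a generic $M$-dimensional linear subspace of $\R^N$ is not separated by the first $d$ moments.
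\end{theorem}

If $N$ is odd then $\mu_d(N)$ is odd, so the two theorems settle every value of $M$. If $N$ is even, they leave at most one value of $M$ undecided, apart from the exceptional case. There the threshold is correct up to $O(\log N)$ by Remark~\ref{rem.log}. For prime $N$, we have $\mu_d(N)=2\lceil N/d\rceil-1$ and the answer takes a simple form.

\begin{corollary}[Prime length]\label{cor.prime}
Let $N$ be prime. The first $d$ moments separate a generic $M$-dimensional subspace of $\R^N$ if and only if $M\le(1-1/d)N$.
\end{corollary}

The table lists the limiting thresholds for $M/N$ in three families of lengths. The first column comes from~\cite{BDES} and Remark~\ref{rem.log}.
\begin{center}
\begin{tabular}{l|ccccc}
 & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d=6$\\ \hline
$N$ prime & $1/4$ & $2/3$ & $3/4$ & $4/5$ & $5/6$\\
$N$ a power of $2$ & $1/4$ & $5/8$ & $3/4$ & $25/32$ & $13/16$\\
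$N$ a multiple of $420$ & $1/4$ & $5/8$ & $7/10$ & $3/4$ & $11/14$
\end{tabular}
\end{center}

Theorem~\ref{thm.main} rests on a computation that does not involve a prior. Consider the semi-algebraic set of pairs that the first $d$ moments confuse,
\[
\B_d=\{(x,y)\in\R^N\times\R^N \mid x\equiv_d y,\ y\notin\Z_N\cdot x\}.
\]

\begin{theorem}\label{thm.dim}
For all $3\le d<N$, we have $\dim\B_d=\mu_d(N)+1$.
\end{theorem}

The closest earlier work on Theorem~\ref{thm.dim} comes from invariant theory. Degree bounds for separating invariants~\cite{Dom} decide when $\B_d$ is empty. Degree bounds for fields of rational invariants~\cite{BGHR,BD,BCG} address when $d$ moments determine the signals with one prescribed Fourier support. One of our ingredients, Proposition~\ref{prop.size}, is a bound of this second kind. For prime $N$, it is the bound that~\cite[Conjecture 5.1]{BGHR} predicts for real representations. However, a bound on the supports does not determine $\dim\B_d$, because the number of phases left free on a support can be proportional to $N$. Theorem~\ref{thm.dim} controls the size of the support and the number of free phases together, and it does so exactly for every $N$.

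\subsection{Applications}

We first apply the results to generative networks. Only the last layer has to be generic.

\begin{corollary}[Deep neural networks]\label{cor.network}
Write the network~\eqref{eq:relu} as $A_\ell\circ\Phi$, let $M=\dim\im\Phi$, and let $A_\ell$ be a generic matrix with $N$ rows.
\begin{enumerate}
\item If $2(N-M-1)>\mu_d(N)$, then the first $d$ moments separate the image of the network. If a generic bias is added to the last layer, they determine the sign as well.
\item If the layers are linear and the activations are ReLU, then $2(N-M)>\mu_d(N)$ suffices for separation.
\end{enumerate}
\end{corollary}

Thus three moments determine every output of such a ReLU network whenever $M<5N/8$, and whenever $M\le 2N/3$ if $N$ is prime.

The signals which are $M$-sparse in a given basis form a cone of dimension $M$ that contains an $M$-dimensional subspace. Hence Theorems~\ref{thm.main} and~\ref{thm.converse} both apply to them.

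\begin{corollary}[Sparsity]
Let $N$ be odd. The first $d$ moments separate the signals which are $M$-sparse in a generic orthonormal basis if and only if $2(N-M)>\mu_d(N)$.
\end{corollary}

\subsection{Organization of the paper}

Section~\ref{sec.strategy} expresses $\dim\B_d$ combinatorially, and deduces Theorem~\ref{thm.main} and Corollary~\ref{cor.network} from Theorem~\ref{thm.dim}. Sections~\ref{sec.converse} and~\ref{sec.dim} contain the proofs of Theorems~\ref{thm.converse} and~\ref{thm.dim}. Section~\ref{sec.mra} gives the consequences for sample complexity, and Section~\ref{sec.future} lists some open questions.

\section{Common strategy for the proofs}\label{sec.strategy}

\subsection{The moments and the Fourier support}

In the Fourier basis, the entries of $m^j(x)$ that do not vanish identically are the products
\begin{equation}\label{eq:products}
\hat x[k_1]\cdots\hat x[k_j],\qquad k_1+\cdots+k_j=0\ \text{ in }\Z_N.
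\end{equation}
We call $S\subset\Z_N$ a \emph{support} if $0\in S$ and $S=-S$. The real signals whose Fourier transform vanishes outside $S$ form a space $V_S$ of dimension $|S|$.

Let $\Gamma=\Gamma_d(S)$ be the abelian group with one generator $\tilde k$ for each $k\in S$, subject to the relations
\[
\tilde k_1+\cdots+\tilde k_j=0\qquad\text{whenever } j\le d \text{ and } k_1+\cdots+k_j=0.
\]
Let $r=r(S)$ be its rank. Let $\pi\colon\Gamma\to\Z_N$ be the homomorphism $\tilde k\mapsto k$, and call $S$ \emph{ambiguous} if $\ker\pi\ne0$. The set $\tS$ of generators is symmetric, contains $0$, and is mapped bijectively onto $S$. Write $j\tS$ for the sumset $\tS+\cdots+\tS$ with $j$ terms. By construction $\ker\pi\cap d\tS=\{0\}$, so
\begin{equation}\label{eq:inject}
\pi \text{ is injective on every } Y\subset\Gamma \text{ with } Y-Y\subset d\tS.
\end{equation}

A character $\varphi\colon\Gamma\to S^1$ acts on $V_S$ by $\widehat{\varphi x}[k]=\varphi(\tilde k)\hat x[k]$. Let $\Omega_S$ be the set of characters which are non-trivial on $\ker\pi$. Only finitely many characters are trivial on $\ker\pi$. Hence, if $S$ is ambiguous, $\Omega_S$ is a non-empty semi-algebraic set of dimension $r$. Describing the ambiguities of moments by such characters is standard; see for example~\cite{JK,Dom}.

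\begin{lemma}\label{lem.support}
Every pair in $\B_d$ has the form $(x,\varphi x)$, where $S$ is ambiguous, $x\in V_S$ and $\varphi\in\Omega_S$. Moreover,
\[
\dim\B_d=\max\{|S|+r(S)\mid S \text{ is an ambiguous support}\}.
\]
\end{lemma}

\begin{proof}
If $x\equiv_d y$, then $|\hat x|=|\hat y|$ and $\hat x[0]=\hat y[0]$. Let $S$ consist of $0$ and the frequencies where $\hat x\neq0$. By~\eqref{eq:products}, $x\equiv_d y$ holds exactly when the ratios $\hat y[k]/\hat x[k]$, with the value $1$ at $k=0$, respect the relations of $\Gamma$. That is, $y=\varphi x$ for a character $\varphi$. Shifts act on the Fourier transform through the characters of $\Z_N$, and every character of $\pi(\Gamma)$ extends to $\Z_N$. So $y$ is a shift of $x$ if and only if $\varphi\notin\Omega_S$. This proves the first assertion and the upper bound on the dimension.

For the lower bound, restrict $x$ to the open subset of $V_S$ where $\hat x$ has no zeros in $S$. Then $(x,\varphi)\mapsto(x,\varphi x)$, with $\varphi\in\Omega_S$, is an injective semi-algebraic map into $\B_d$.
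\end{proof}

\subsection{Reduction to dimension counting}

The next lemma adapts the incidence argument of~\cite{DG,BDES}.

\begin{lemma}\label{lem.count}
Let $\M\subset\R^{N'}$ be a cone of dimension $M$, with $2(N-M)\ge\dim\B_d$. Then, for a generic $A\in\R^{N\times N'}$, no linearly independent $x,y\in\M$ satisfy $(Ax,Ay)\in\B_d$. If $N'=N$, the same is true for a generic $A\in\SO(N)$.
\end{lemma}

\begin{proof}
Put $\beta=\dim\B_d$. Both $\M$ and $\B_d$ are cones, so we may assume $\|x\|=1$. The pairs $(x,y)$ then form a set of dimension at most $2M-1$. For a fixed independent pair, the linear map $A\mapsto(Ax,Ay)$ is onto $\R^{2N}$, so the preimage of $\B_d$ has codimension $2N-\beta$. Consequently, the set of triples $(x,y,A)$ with $(Ax,Ay)\in\B_d$ has dimension at most
\[
(2M-1)+NN'-(2N-\beta)<NN'.
\]
A generic $A$ is therefore outside its projection.

Now let $A$ range over $\SO(N)$. The second moment determines the norm, so we may assume $\|x\|=\|y\|=1$, and the pairs form a set of dimension at most $2M-2$. Fix an independent pair and let $\tau=\langle x,y\rangle<1$. The map $A\mapsto(Ax,Ay)$ is a fiber bundle over the $(2N-3)$-dimensional manifold $W_\tau$ of pairs of unit vectors with inner product $\tau$.

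For an ambiguous $S$ and $\varphi\in\Omega_S$, the quadratic form $u\mapsto\langle u,\varphi u\rangle-\tau\|u\|^2$ on $V_S$ is non-zero, because $\varphi$ fixes the constant signals. Its zeros on the unit sphere of $V_S$ form a set of dimension at most $|S|-2$. By Lemma~\ref{lem.support}, $\dim(\B_d\cap W_\tau)\le\beta-2$. The set of triples now has dimension at most
\[
(2M-2)+\dim\SO(N)-(2N-1-\beta)<\dim\SO(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main} and Corollary~\ref{cor.network}]
By Theorem~\ref{thm.dim}, the condition $2(N-M)>\mu_d(N)$ is the hypothesis of Lemma~\ref{lem.count}. Let $A$ be generic, and suppose that $Ax\equiv_d Ay$ with $x,y$ in the cone $\M$. If $x,y$ are independent, then $Ay$ is a shift of $Ax$. If they are dependent, then $Ax$ and $Ay$ are dependent and have equal norms, so $Ay=\pm Ax$. For a general semi-algebraic set, we pass to a cone of dimension at most $M+1$ containing it.

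Lemma~\ref{lem.count} allows rectangular matrices, so the same argument applies to $\im\Phi$, which is a cone in case (2) of the corollary. To include a bias, we use the cone over $\im\Phi\times\{1\}$. Distinct points of $\im\Phi\times\{1\}$ are independent, so no sign appears.
\end{proof}

\section{Proof of Theorem~\ref{thm.converse}}\label{sec.converse}

The examples come from symmetric intervals of frequencies, which also appear as extremal examples in~\cite{BGHR}. Let $q>d$ be a divisor of $N$ that attains the maximum in~\eqref{eq:mu}.

If $q\ne2d$, put $v=\lceil q/d\rceil-1$, so that $v\geq1$ and $dv<q$. Let $S$ be the set of $k\in\Z_N$ which are congruent modulo $q$ to an integer $\psi(k)\in[-v,v]$. If $q=2d$, let $S$ be the set of $k$ congruent to $0,1,-1$ or $d$ modulo $q$, and let $\psi(k)$ be $0,1,-1$ or $0$, respectively. In both cases $|S|=\mu_d(N)$, and the support $S_0=\psi^{-1}(0)$ has at most $|S|/2$ elements.

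Suppose that $k_1+\cdots+k_j=0$, with $k_i\in S$ and $j\le d$. We claim that $\sum_i\psi(k_i)=0$. In the first case, this sum is a multiple of $q$ of absolute value at most $dv<q$. In the second case, let $e$ be the number of terms congruent to $d$. The sum is congruent to $de$ modulo $2d$ and has absolute value at most $d-e$, so it again vanishes.

Hence $\psi$ defines a non-zero homomorphism $\Gamma\to\Z$, and $\varphi=\exp(\sqrt{-1}\,\psi)$ is a character of $\Gamma$. Let $L$ be a generic subspace of codimension $c=N-M$, where $2c<|S|$. Then
\[
\dim\{x\in V_S\mid x\in L,\ \varphi x\in L\}\ \ge\ |S|-2c\ >\ \max\{0,|S_0|-c\}=\dim(L\cap V_{S_0}).
\]
So there is an $x\in V_S\setminus V_{S_0}$ such that $x$ and $y=\varphi x$ both lie in $L$. We have $x\equiv_d y$. For some $k$, the ratio $\hat y[k]/\hat x[k]$ equals $\exp(\sqrt{-1}\,\psi(k))$ with $\psi(k)$ a non-zero integer. This is not a root of unity, so $y\ne\pm g\cdot x$ for all $g$. \qed

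\begin{remark}\label{rem.log}
Wang and Xu~\cite{WX} proved that if $R$ real quadratic forms determine every vector of $\R^m$ up to a sign, then $R\ge2m-O(\log m)$. This gives an approximate converse in the two situations that Theorem~\ref{thm.converse} omits. Let $W=\R^N$ if $d=2$. In the exceptional case, let $W$ be the $N/2$-dimensional space of signals with only odd frequencies.

The power spectrum on $W$ consists of $\frac12\dim W+O(1)$ quadratic forms, and $x,y\in W$ with equal power spectra satisfy $x\equiv_d y$ or $x\equiv_d-y$. So, for a suitable constant $C$, every subspace of $W$ of dimension $m=\lceil\frac14\dim W+C\log N\rceil$ contains an independent pair with $x\equiv_d y$. For large $N$ we have $2m\le\dim W$. The first count in the proof of Lemma~\ref{lem.count} then shows that a generic such subspace contains no independent pair $(x,\pm g\cdot x)$, since these pairs form a set of dimension at most $\dim W$. Therefore a generic $M$-dimensional subspace of $\R^N$ is not separated once $M\ge N/4+O(\log N)$ for $d=2$, or $M\ge5N/8+O(\log N)$ in the exceptional case.
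\end{remark}

\section{Proof of Theorem~\ref{thm.dim}}\label{sec.dim}

The support constructed in Section~\ref{sec.converse} has $|S|=\mu_d(N)$ and $r\ge1$. In the exceptional case, take instead $0$ together with all odd residues. Three odd residues never sum to zero, so $|S|=N/2+1$ and $r=(N-2)/4\geq1$. In both cases Lemma~\ref{lem.support} gives $\dim\B_d\ge\mu_d(N)+1$. The reverse inequality follows from two propositions.

\begin{proposition}\label{prop.size}
If $S$ is ambiguous, then $|S|\le\mu_d(N)$.
\end{proposition}

\begin{proposition}\label{prop.rank}
Suppose that $r=r(S)\ge2$. If $d\ge4$ or $N$ is odd, then $|S|+r-1<2N/d$. If $d=3$ and $N$ is even, then $|S|+r-1\le3N/4$.
\end{proposition}

Indeed, $\mu_d(N)\ge2\lceil N/d\rceil-1$, so
\begin{equation}\label{eq:small}
\text{every integer smaller than } 2N/d \text{ is at most } \mu_d(N).
\end{equation}
Thus $|S|+r\le\mu_d(N)+1$ for every ambiguous $S$, by Proposition~\ref{prop.size} if $r\le1$ and by Proposition~\ref{prop.rank} if $r\ge2$.

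Both proofs use Kneser's theorem~\cite[Theorem 5.5]{TV}: if $P,Q$ are finite non-empty subsets of an abelian group and $H=\{g\mid g+P+Q=P+Q\}$ is the stabilizer of their sum, then
\[
|P+Q|\ge|P+H|+|Q+H|-|H|.
\]

\subsection{Proof of Proposition~\ref{prop.size}}

Let $\Lambda=\pi(\Gamma)$ be the subgroup generated by $S$. It is cyclic and non-zero, and its order divides $N$. Put $h=\lfloor d/2\rfloor$. By~\eqref{eq:inject}, $\pi$ maps $h\tS$ bijectively onto $hS$. For odd $d$ we need more information, which we obtain by an argument in the spirit of homomorphism testing~\cite{BLR}.

\begin{lemma}\label{lem.cut}
Let $d=2h+1$, let $S$ be ambiguous, and put $X=\Lambda\setminus hS$. Then either $3|X|\ge|\Lambda|$, or there are non-empty sets $C_1,C_2\subset\Lambda$ with
\[
(C_1+S)\cap C_2=\emptyset,\qquad |C_1|+|C_2|\ge|\Lambda|-2|X|.
\]
\end{lemma}

\begin{proof}
Assume that $3|X|<|\Lambda|$, and let $\lambda\colon hS\to h\tS$ be the inverse of $\pi$. If $k\in S$ and $v,v+k\in hS$, then $\lambda(v+k)-\lambda(v)-\tilde k$ lies in $\ker\pi\cap d\tS$. Hence
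\begin{equation}\label{eq:lift}
\lambda(v+k)=\lambda(v)+\tilde k.
\end{equation}
For $g\in\Lambda$, the function $\delta_g(v)=\lambda(v+g)-\lambda(v)$ is defined on at least $|\Lambda|-2|X|$ points. By~\eqref{eq:lift}, it takes equal values at points whose difference lies in $S$. If some $\delta_g$ is not constant, we let $C_1$ be one of its level sets and $C_2$ the rest of its domain.

Otherwise, each $\delta_g$ is a constant $\delta(g)\in\Gamma$. Given $g,g'$, the assumption $3|X|<|\Lambda|$ provides a $v$ with $v,\,v+g,\,v+g+g'\in hS$, and so $\delta(g+g')=\delta(g)+\delta(g')$. By~\eqref{eq:lift}, $\delta(k)=\tilde k$ for $k\in S$. Then $\delta\circ\pi$ is the identity of $\Gamma$, which contradicts $\ker\pi\neq0$.
\end{proof}

\noindent\textbf{The case $d\ge4$.}
We will find a quotient of $\Lambda$, of some order $q$, and symmetric subsets $0\in S_1\subset\cdots\subset S_h$ of this quotient with the following properties, where $m=|S_1|$:
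\begin{enumerate}
\item[(a)] $m\ge2$ and $|S|\le m|\Lambda|/q$;
\item[(b)] $|S_j|\ge|S_{j-1}|+m-1$ for $2\le j\le h$;
\item[(c)] if $d$ is odd, then $q-|S_h|\ge(m-1)/2$.
\end{enumerate}

Let us first see that this suffices. If $m=2v+1$, then (b) and (c) give $q\ge dv+1$. Hence $q>d$ and $m\le s_d(q)$, so $|S|\le\mu_d(N)$ by (a).

Suppose that $m$ is even. A symmetric subset of a cyclic group which contains $0$ has even size exactly when it contains an element of order two. So $N$ is even and all the $|S_j|$ are even. The bounds $m-1$ and $(m-1)/2$ in (b) and (c) then improve to $m$ and $m/2$. Thus $q\ge dm/2$ and $|S|\le2N/d$. This is at most $2\lceil N/d\rceil-1$ after rounding down, unless $d\mid N$. If $d\mid N$, the value $2N/d$ occurs in~\eqref{eq:mu}: at the divisor $2d$ if $N/d$ is even, and at the divisor $N/2$ if $N/d$ is odd. So again $|S|\le\mu_d(N)$.

\medskip
\noindent\emph{Construction for even $d$.}
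Let $H$ be the stabilizer of $h\tS$ in $\Gamma$, so that $H\subset h\tS$. Take the quotient $\Lambda/\pi(H)$, and let $S_j$ be the image of $jS$ in it. Since $\pi$ is injective on $h\tS=h\tS+H$, the set $S_j$ is in bijection with the image of $j\tS$ in $\Gamma/H$. These images have trivial stabilizers for $j\le h$, so Kneser's theorem gives (b). If $m=1$, then $\Gamma=H\subset h\tS$ and $\pi$ is injective, which is not the case. This gives (a).

\medskip
\noindent\emph{Construction for odd $d\ge5$.}
As in Hamidoune's isoperimetric method~\cite{Ham}, choose a proper subgroup $H\subset\Lambda$ which minimizes $\kappa=|S+H|-|H|$. We take $H=0$ if the minimum is $|S|-1$. By Kneser's theorem,
\begin{equation}\label{eq:iso}
|P+S|\ge|P|+\kappa\qquad\text{whenever } \emptyset\neq P\subset\Lambda \text{ and } P+S\ne\Lambda.
\end{equation}
Let $S_j$ be the image of $jS$ in $\Lambda/H$. Then (a) holds because $S$ generates $\Lambda$, and $\kappa=(m-1)|H|$.

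We claim that $S+S$ is a union of cosets of $H$. We may assume $H\ne0$, in which case $|S+H|-|S|<|H|$. Call the non-empty intersections of $S$ with cosets of $H$ \emph{pieces}. Two distinct pieces have more than $|H|$ elements together, so their sum is a full coset. If a piece $P$ differs from $-P$, then $2|P|>|H|$, so $P+P$ is also a full coset. If $P=-P$, then $P+P\subset H$. But $H\subset S+S$, because the largest piece $Q$ has $2|Q|>|H|$ and hence $Q-Q=H$. This proves the claim. As $h\ge2$, the sets $hS$ and $X=\Lambda\setminus hS$ are unions of cosets too.

Next, $2|X|\ge\kappa$. In the first alternative of Lemma~\ref{lem.cut}, this holds because $2|X|\ge|hS|\ge|S|$. In the second, \eqref{eq:iso} gives $|\Lambda|-|C_2|\ge|C_1+S|\ge|C_1|+\kappa$. This proves (c). It also shows that $hS\ne\Lambda$, so (b) follows from~\eqref{eq:iso} with $P=(j-1)S+H$.

\medskip
\noindent\textbf{The case $d=3$.}
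It is enough to treat supports with $|S|>2|\Lambda|/3$. Indeed, suppose that $|S|\le2N/3$. If $N$ is even, then $|S|\le\lfloor3N/4\rfloor$. If $N$ is odd, then $|S|$ is odd, so $|S|<2N/3$ and~\eqref{eq:small} applies.

We are therefore in the second alternative of Lemma~\ref{lem.cut}. Let $H$ be the stabilizer of $C_2-C_1$, and put $q=|\Lambda|/|H|$ and $m=|S+H|/|H|$. The set $C_2-C_1$ is disjoint from $S+H$. Hence $2\le m<q$, and by Kneser's theorem
\[
|\Lambda|-|S+H|\ge|C_1|+|C_2|-|H|\ge2|S|-|\Lambda|-|H|.
\]
It follows that
\[
|S|\le|H|\min\Big\{m,\ \frac{2q+1-m}2\Big\}.
\]
Since $|S|>2|\Lambda|/3$, we get $2q/3<m<2q/3+1$. Together with $m<q$, this forces $q\ge4$. Thus $m\le(2q+1)/3\le3q/4$, which settles the case of even $N$. If $N$ is odd, then $m$ is odd and $m<2\lceil q/3\rceil+1$. So $m\le s_3(q)$ and $|S|\le\mu_3(N)$. \qed

\subsection{Proof of Proposition~\ref{prop.rank}}

We look for a large set $Y$ to which~\eqref{eq:inject} applies. As in the proof of Freiman's lemma on sumsets in $\R^r$ (see~\cite[Chapter 5]{TV}), the extra elements come from the vertices of a convex hull. Here we also have to allow torsion in $\Gamma$.

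Write $\bar u$ for the image of $u\in\Gamma$ in $\Gamma_\R=\Gamma\otimes\R$. Let $\Pi$ be the convex hull of the image of $\tS$. It is a centrally symmetric polytope of dimension $r$. The \emph{fiber} of a vertex is the set of elements of $\tS$ lying over it. Let $f$ be the smallest size of a fiber, let $F$ be a fiber of this size, and choose $a\in F$. An element $u$ is \emph{on the axis} if $\bar u\in\R\bar a$. Let $T$ be the set of torsion elements of $\tS$.

A \emph{chain} is a non-empty intersection of $\tS$ with a coset of $\Z a$. Suppose that $u,u+ja\in\tS$ with $j\ge2$. The midpoint of $-\bar u$ and $\bar u+j\bar a$ is $j\bar a/2$. Since $\bar a$ is a vertex, we must have $j=2$ and $\bar u=-\bar a$. So a chain that misses $T$ has at most two elements, and a chain off the axis has the form $\{u\}$ or $\{u,u+a\}$. The $|T|$ chains that meet $T$ have at most three elements each and lie in $T\cup F\cup(-F)$. Consequently, if $\gamma$ is the number of chains and $e$ is the number of one-element chains off the axis, then
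\begin{equation}\label{eq:chains}
2\gamma\ge|S|+e-t,\qquad\text{where } t=\min\{|T|,\,2f-|T|\}\le f.
\end{equation}
We will also use the following fact. Adding $\{0,a,\ldots,ja\}$ to a finite set increases its size by at least $j$ for each coset of $\Z a$ that it meets.

Let $\Pi'$ be the projection of $\Pi$ to $\Gamma_\R/\R\bar a$. It is centrally symmetric of dimension $r-1\geq 1$, so it has at least $2(r-1)$ vertices. For each vertex $z$ of $\Pi'$, let $L_z$ be the set of elements of $\tS$ over $z$. It is a union of $\gamma_z$ chains off the axis, of which $e_z$ have one element. It contains the fiber of a vertex of $\Pi$, and the elements of a fiber lie in different chains. Hence
\begin{equation}\label{eq:lines}
|L_z|+e_z=2\gamma_z,\qquad\gamma_z\ge f,\qquad e\ge\sum_z e_z.
\end{equation}

Finally, let $b\in\tS$ be off the axis. For each $z$, choose a linear functional $\chi_z$ on $\Gamma_\R/\R\bar a$ whose maximum on $\Pi'$ is attained only at $z$. We regard $\chi_z$ as a function on $\Gamma$, and we arrange that $\chi_z(b)\ne0$ and $\chi_{-z}=-\chi_z$. Let $b_z\in\{b,-b\}$ satisfy $\chi_z(b_z)>0$. Comparing values of $\chi_z$, we see that
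\begin{equation}\label{eq:disjoint}
\text{the sets } L_z+b_z+\Z a \text{ are disjoint from each other and from } \tS+\Z a.
\end{equation}

\medskip
\noindent\textbf{The case $d\ge4$.}
The set $Y=\tS+\tS+\{0,a,\ldots,(d-4)a\}$ satisfies $Y-Y\subset d\tS$. It contains $\tS+\{-a,0,\ldots,(d-3)a\}$ and all the sets $L_z+b_z+\{0,a,\ldots,(d-4)a\}$. By~\eqref{eq:inject} and \eqref{eq:chains}--\eqref{eq:disjoint},
\begin{align*}
N&\ge|S|+(d-2)\gamma+\sum_z\big(|L_z|+(d-4)\gamma_z\big)\\
&\ge\frac d2|S|-\frac{d-2}2f+\sum_z\big(e_z+|L_z|+(d-4)\gamma_z\big)
\ \ge\ \frac d2|S|+(d-2)f\Big(2r-\frac52\Big).
\end{align*}
Since $2r-\frac52\ge\frac32(r-1)$ and $3(d-2)>d$, we conclude that $N>\frac d2(|S|+r-1)$.

\medskip
From now on $d=3$. We call $a$ \emph{linked} if some chain off its axis has two elements. If any element of a fiber of size $f$ is linked, we choose $a$ to be such an element. Put $Y_0=\tS+\{0,a\}$, so that $|Y_0|\ge|S|+\gamma$.

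\medskip
\noindent\textbf{The case $d=3$ with $a$ linked.}
Choose $b$ so that $\{b-a,b\}$ is a chain off the axis. Then $Y=\tS+\{0,a,b\}$ satisfies $Y-Y\subset3\tS$. Exactly one vertex in each pair $\pm z$ has $b_z=b$, and $e_{-z}=e_z$. Therefore
\begin{equation}\label{eq:linked}
\begin{split}
N\ge|Y|&\ge|Y_0|+\sum_{b_z=b}|L_z|\ \ge\ \frac{3|S|-f}2+\sum_{b_z=b}\big(e_z+|L_z|\big)\\
&\ge\frac32|S|+f\Big(2r-\frac52\Big)\ \ge\ \frac32(|S|+r-1).
\end{split}
\end{equation}
This is enough for even $N$. For odd $N$ we must rule out equality.

If equality holds throughout~\eqref{eq:linked}, then $r=2$ and the sums have a single term $z$. Moreover, $L_z$ is one chain, all one-element chains off the axis lie in $\pm L_z$, and $\pi$ maps $Y=Y_0\cup(L_z+b)$ bijectively onto $\Z_N$. Since $Y_0=a-Y_0$, the set $Z=\Z_N\setminus\pi(Y_0)=\pi(L_z+b)$ satisfies $Z=\pi(a)-Z$. Summing its elements gives
\[
2\sum_{k\in Z}k=|Z|\,\pi(a).
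\]
If $L_z=\{u,u+a\}$, this says that $4\pi(u+b)=0$. As $N$ is odd, we get $0\in Z$, contradicting $0\in Y_0$. So $L_z=\{u\}$ and $\pi(2u+2b-a)=0$.

If $\{b'-a,b'\}$ is any chain with $\chi_z(b')>0$, then $u+b'\notin Y_0$, and $\pi$ is injective on $\tS+\{0,a,b'\}$. Hence $\pi(u+b')\in Z$, which forces $b'=b$. So the only elements of $\tS$ with $\chi_z>0$ are $b-a$, $b$ and $u$. The elements $2b-a$ and $2b$ of $Y$ differ from $u+b$, and $\chi_z$ exceeds $\chi_z(b)$ on both. They must therefore be $u$ and $u+a$. Then $2u+2b-a=3u$ is a non-zero element of $\ker\pi\cap3\tS$, which is impossible.

\medskip
\noindent\textbf{The case $d=3$ with $a$ not linked.}
Now $e$ counts all the elements of $\tS$ off the axis. Applying~\eqref{eq:inject} to $Y_0$, and using \eqref{eq:chains} and~\eqref{eq:lines}, we obtain
\begin{equation}\label{eq:unlinked}
2N\ge3|S|+e-t,\qquad e\ge2f(r-1).
\end{equation}
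Since $|S|\ge e+2f+1$, it follows that
\[
6N\ge9|S|+3e-3f\ge8|S|+4e-f+1\ge8(|S|+r-1).
\]
This completes the proof for even $N$.

Let $N$ be odd. Write $S^*=S\setminus\{0\}$ and $|S^*|=2\ell$. A \emph{triangle} is a triple of elements of $S^*$, not necessarily distinct, with sum zero. Let $I\subset S^*$ be the set of elements that lie in no triangle, and write $|I|=2i$. The space $\Gamma_\R$ is the quotient of $\R^\ell$, with one coordinate for each pair $\pm k$, by the relations coming from triangles. Each such relation involves at most three coordinates, and together they involve $\ell-i$ coordinates. So $r\le\ell-(\ell-i)/3$, that is,
\[
3(|S|+r-1)\le8\ell+i.
\]
We show that $2N>3(|S|+r-1)$ in each of three cases.

\begin{enumerate}
\item \emph{Suppose that $i\ge1$.} Let $H$ be the stabilizer of $S^*+S^*$. This sumset contains $H$ and is disjoint from $I+H$. As $I$ is symmetric and $N$ is odd, $I+H$ contains at least two cosets. By Kneser's theorem,
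\[
N\ge4\ell-|H|+|I+H|\ge4\ell+\tfrac12|I+H|\ge4\ell+i.
\]
Hence $2N>8\ell+i$.

\item \emph{Suppose that $i=0$ and $S^*$ splits.} By this we mean that $S^*$ is a disjoint union of non-empty symmetric sets $P,Q$ such that no triangle meets both. Then $P+Q$ is disjoint from $S$. Its stabilizer $H$ is disjoint from $P+Q$, since $0\notin P+Q$. It is also disjoint from $P$, since an element of $H\cap P$ would give $Q\subset P+Q$. Likewise it is disjoint from $Q$. By Kneser's theorem, $N\ge|S^*|+|H|+|P+Q|\ge4\ell$. The inequality is strict because $N$ is odd.

\item \emph{Suppose that $S^*$ does not split.} Let $E$ be a proper subspace of $\Gamma_\R$ containing $\bar a$. Some triangle has an element over $E$ and an element not over $E$. It lifts to a relation $u+b+b'=0$ with $\bar u\in E$ and $\bar b,\bar b'\notin E$. The elements $\pm b,\pm b'$ are distinct, so enlarging $E$ by $\bar b$ captures at least four new elements of $\tS$. Starting from the axis and repeating this $r-1$ times gives $e\ge4(r-1)$.

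The numbers $|T|$ and $t$ are odd, so $t\le1$ if $f\le2$. Hence $e-t\ge4r-5$ if $f\le2$, and $e-t\ge f(2r-3)$ if $f\ge3$. By~\eqref{eq:unlinked}, $2N\ge3(|S|+r-1)$. Suppose that equality holds. Then $r=2$, and $(f,e,t)$ is $(1,4,1)$, $(2,4,1)$ or $(3,6,3)$.

If $f=1$, then $T=\{0\}$. The elements off the axis are $\pm b$ and $\pm(b+u)$, where $u\in\tS$ and $\bar u$ is a non-zero multiple of $\bar a$. So $\bar b$ is a vertex of $\Pi$ with fiber $\{b\}$. It is linked, through the chain $\{u,u+b\}$. This contradicts the choice of $a$.

If $f\in\{2,3\}$, then $|T|\le3$, and the elements off the axis form two opposite fibers $\pm F'$ of size $f$. Repeating the argument with an element of $F'$ in place of $a$ shows that $\tS=T\cup(\pm F)\cup(\pm F')$. Since $S^*$ does not split, $T\ne\{0\}$. So $|S|=4f+3$ and $N=6(f+1)$, which contradicts the assumption that $N$ is odd. \qed
\end{enumerate}

\section{The sample complexity of multi-reference alignment}\label{sec.mra}

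In the MRA model one observes
\[
y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where the shifts $g_i\in\Z_N$ are uniform, $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$, and all are independent. We fix $N$ and let $\sigma\to\infty$. We use two known facts~\cite{BBK,APS,BNR}. First, the entries of $m^1(x),\ldots,m^d(x)$ have unbiased estimators with variance $O(\sigma^{2d}/n)$. Second, if $x\equiv_d x'$, then no test distinguishes $x$ from $x'$ with error probability at most $1/3$ from $o(\sigma^{2d+2})$ observations.

\begin{corollary}[Sample complexity]\leavevmode
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm.main}, every $x\in A\cdot\M$ can be estimated consistently, up to a shift and a sign, when $n/\sigma^{2d}\to\infty$.
\item Under the hypotheses of Theorem~\ref{thm.converse}, no estimator achieves this for all signals of a generic $M$-dimensional subspace when $n=o(\sigma^{2d+2})$.
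\end{enumerate}
In particular, if $N$ is prime and $2N/3<M<N$, the sample complexity over a generic $M$-dimensional subspace scales as $\sigma^{2\lceil N/(N-M)\rceil}$.
\end{corollary}

\begin{proof}
Taking the closure of $\M$ preserves its dimension, so we may assume that $A\cdot\M$ is closed. Estimate the first $d$ moments, and output a point of $A\cdot\M$ whose moments are nearest to the estimates. Such a point exists because the second moment controls the norm. Its moments converge in probability to those of $x$. By compactness and Theorem~\ref{thm.main}, its distance to $\{\pm g\cdot x\mid g\in\Z_N\}$ tends to zero in probability. Part (2) follows by applying the second fact to the pair given by Theorem~\ref{thm.converse}. The last statement follows from Corollary~\ref{cor.prime} and, for $M=N-1$, from the fact that $N$ moments separate all orbits.
\end{proof}

\section{Future work}\label{sec.future}

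\subsection{Even lengths}
Theorem~\ref{thm.dim} is exact for every $N$, but for even $N$ it does not settle the behavior of generic subspaces at the boundary $2(N-M)=\mu_d(N)$. In the exceptional case, a window of width $O(\log N)$ remains. Closing it amounts to finding the exact threshold for a phase retrieval problem on the odd frequencies.

\subsection{Other groups}
For $L$-band-limited functions on the sphere, the second moment under $\SO(3)$ has only $L+1$ independent entries, while the signal has $(L+1)^2$ coefficients~\cite{BDES}. It would be interesting to know whether three moments separate generic priors whose dimension is a fixed fraction of $(L+1)^2$. The argument for $\GL(N)$ in Lemma~\ref{lem.count} applies unchanged, so the problem is to bound $\dim\B_3$ when the moments are no longer monomials.

\begin{thebibliography}{99}

\bibitem{APS} E.~Abbe, J.~M. Pereira and A.~Singer. Estimation in the group action channel. In \emph{IEEE International Symposium on Information Theory}, 2018.

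\bibitem{ABDE} T.~Amir, T.~Bendory, N.~Dym and D.~Edidin. The stability of generalized phase retrieval problem over compact groups. arXiv:2505.04190.

\bibitem{BBK} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.

\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2020.

\bibitem{BDES} T.~Bendory, N.~Dym, D.~Edidin and A.~Suresh. Phase retrieval with semi-algebraic and ReLU neural network priors. arXiv:2311.08833.

\bibitem{BDES2} T.~Bendory, N.~Dym, D.~Edidin and A.~Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.

\bibitem{BLR} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.

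\bibitem{BCG} B.~Blum-Smith, S.~Crane, K.~Guzman, A.~Menenses and M.~Song-Hurewitz. Geometry of numbers and degree bounds for rational invariants. arXiv:2604.18876.

\bibitem{BD} B.~Blum-Smith and H.~Derksen. Generic orbits, normal bases, and generation degree for fields of rational invariants. arXiv:2506.05650.

\bibitem{BGHR} B.~Blum-Smith, T.~Garcia, R.~Hidalgo and C.~Rodriguez. Degree bounds for fields of rational invariants of $\Z/p\Z$ and other finite groups. arXiv:2303.05626.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Dom} M.~Domokos. Degree bound for separating invariants of abelian groups. arXiv:1602.06597.

\bibitem{DG} N.~Dym and S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

\bibitem{Ham} Y.~O. Hamidoune. An isoperimetric method in additive theory. \emph{J. Algebra} 179, 1996.

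\bibitem{JK} P.~Jaming and M.~N. Kolountzakis. Reconstruction of functions from their triple correlations. \emph{New York J. Math.} 9, 2003.

\bibitem{PWB} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet and A.~Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.

\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{WX} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.

\end{thebibliography}

\end{document}
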